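# A Short Proof of the 5/3 Decomposition Bound for Min-Power Symmetric Connectivity

Claude

*Autonomous unpublished manuscript*

Abstract—**Althaus et al. (WCNC'03) proved that the edges of any tree with nonnegative edge costs can be partitioned into paths of one or two edges whose total power is at most 5/3 times the power of the tree. Their proof splits the tree into components, builds and repairs a fractional matching in each, and applies Edmonds' matching polytope theorem. We give (1) a short, self-contained proof, which constructs three partitions in one top-down pass and computes the sum of their powers exactly; (2) an example showing that the constant 5/3 cannot be lowered for such partitions.**

## INTRODUCTION

The nodes of an ad hoc wireless network usually run on batteries, so each should transmit with as little power as connectivity allows. When packets must be acknowledged, a link is usable only if each of its ends can reach the other. This leads to the following problem, in which the requirement of a link is the same in both directions.

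MIN-POWER SYMMETRIC CONNECTIVITY: Given a connected graph $G=(V,E)$ with costs $c:E\to R_+$, assign a power to each node, with minimum total, so that the edges whose cost is at most the power of both endpoints form a connected spanning subgraph.

Althaus et al. [1], [2] obtained approximation factors $5/3+\epsilon$ and $11/6$ for this problem. Both come from one theorem about trees, Theorem 1 of [1], which bounds the power lost by cutting a tree into pieces of at most two edges. This paper contains the following:

- A new proof of that theorem for arbitrary nonnegative costs. It uses no matching theory and no outside result (Section II-A).
- A family of trees showing that its constant is best possible (Section II-B). The example is included for completeness, with no claim of priority.

The theorem and the resulting approximation factors are those of [1]. Our contribution is the proof.

### A. Related Work

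A minimum spanning tree gives a 2-approximation [3]. Călinescu, Măndoiu, and Zelikovsky [4] showed how tree decompositions give smaller factors and proved the decomposition bound $7/4$, which [1] lowered to $5/3$. Nutov and Yaroshevitch [5] used such decompositions to obtain $3/2+\epsilon$ when all costs are 0 or 1. Grandoni [6] obtained an expected factor of $3/2+\epsilon$ for arbitrary costs by iterative randomized rounding. His method uses larger components and does not give the bound studied here.

The closest argument, and the only earlier proof of the $5/3$ bound for arbitrary costs that we know, is that of Althaus et al. From it we take the idea of pairing edges that are consecutive in cost at a vertex, and of using each such pair one third of the time. We depart from it by rooting the tree arbitrarily and listing the parent edge of each vertex first, *whatever its cost*. The pairs can then be split among three partitions by a greedy coloring.

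Two other ingredients are standard. Stringing together the children of a vertex is the first-child/next-sibling representation of a tree [7], used for instance to build degree-3 spanning trees [8]. Averaging over several decompositions is familiar from work on $k$-restricted Steiner trees [9], [10].

## I. GRAPH FORMULATION

For a set of edges $F$, let $c(F)$ be its total cost. Let $p_F(v)$ be the largest cost of an edge of $F$ at vertex $v$, or 0 if there is none. The *power-cost* of $F$ is

$$p(F)=\sum_v p_F(v).$$

MIN-POWER SYMMETRIC CONNECTIVITY is equivalent to finding a spanning tree of $G$ with minimum power-cost.

We use the terminology of [1]. A *fork* consists of two edges with a common endpoint. A *3-restricted decomposition* of a tree $T$ is a partition $Q$ of its edge set in which every part is a fork or a single edge. Its power-cost is $p(Q)=\sum_{K\in Q}p(K)$.

Let $K$ be a fork or a single edge, and let $m(K)$ be the largest cost of an edge in $K$. The center of $K$ (either end, for a single edge) pays $m(K)$, and each other vertex pays for its own edge. Hence

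$$p(K)=c(K)+m(K). \tag{1}$$

## II. APPROXIMATION GUARANTEES

In this section we prove the decomposition bound, recall its algorithmic consequences, and show that its constant is tight.

### A. Upper Bound by Three Decompositions

*Theorem 1:* Every tree $T$ with nonnegative edge costs has 3-restricted decompositions $Q_1,Q_2,Q_3$ such that

$$p(Q_1)+p(Q_2)+p(Q_3)=4c(T)+p(T)\le 5p(T). \tag{2}$$

In particular, $p(Q_j)\le\frac53\,p(T)$ for some $j$.

*Proof:* We list forks and single edges that cover each edge three times, color the list to obtain three decompositions, and add up the power-costs. We may assume that $T$ has an edge.

*The list.* Root $T$ at any vertex. For a vertex $v$, let $e_0$ be the edge to its parent, and let $e_1,\dots,e_d$ be the edges to its children, numbered so that $c(e_1)\ge\dots\ge c(e_d)$. The *chain* of $v$ is the sequence of $d+1$ *blocks*

$$\{e_0,e_1\},\ \{e_1,e_2\},\ \dots,\ \{e_{d-1},e_d\},\ \{e_d\}.$$

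At the root, $e_0$ is omitted and the first block is $\{e_1\}$. If $d=0$, the only block is $\{e_0\}$. Blocks in different positions count as different, even when they are equal as sets. Each edge lies in exactly three blocks: two consecutive blocks in the chain of its upper end, and the first block in the chain of its lower end.

*The coloring.* Color the blocks with $1,2,3$, taking the chains from the root downward. The first block of $v$ gets the color missing from the two blocks that contain $e_0$ in the parent's chain (any color, if $v$ is the root). Each later block gets any color different from that of the block before it. The three blocks containing a given edge thus get three different colors. So for each $j$, the blocks of color $j$ form a 3-restricted decomposition $Q_j$ of $T$.

*The sum.* A most expensive edge at $v$ is $e_0$ or $e_1$, so the values of $m$ along the chain of $v$ are

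$$p_T(v),\ c(e_1),\ \dots,\ c(e_d).$$

Each edge is a child edge of exactly one vertex. Summing over all blocks $K$ therefore gives $\sum_K m(K)=p(T)+c(T)$. Each edge lies in three blocks, so $\sum_K c(K)=3c(T)$. By (1), this proves the equality in (2).

Finally, each edge costs at most the value of $p_T$ at its lower end, and distinct edges have distinct lower ends. Hence $c(T)\le p(T)$, which proves the inequality. ■

**Remark.** The cheapest $Q_j$ has power-cost at most $\frac43c(T)+\frac13p(T)$, which is also the bound reached inside the proof in [1]. The construction allows ties among the costs and takes $O(n\log n)$ time on an $n$-vertex tree.

The approximation factors now follow as in [1], by the reduction of [4]. That reduction assumes that every tree $T$ with nonnegative costs has a 3-restricted decomposition of power-cost at most $\rho\,p(T)$. It concludes that, for MIN-POWER SYMMETRIC CONNECTIVITY:

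- the greedy fork-contraction algorithm of [4] has approximation factor at most $1+\rho/2$;
- for every $\epsilon>0$, factor $\rho+\epsilon$ is achieved in polynomial time, using the randomized scheme of Prömel and Steger [11] for spanning trees in 3-uniform hypergraphs.

Theorem 1 supplies $\rho=5/3$, and so recovers the factors $11/6$ and $5/3+\epsilon$.

### B. Tightness of the Constant

The next theorem shows that no other choice of forks gives a smaller constant in Theorem 1.

*Theorem 2:* For every $n\ge2$ there is a tree $T$ with $p(T)=3n$ all of whose 3-restricted decompositions have power-cost at least $5n-3$.

*Proof:* Take a path on $n$ vertices with edges of cost 2, and attach one pendant edge of cost 1 to each of its vertices. This tree has $2n-1$ edges, $c(T)=3n-2$, and $p(T)=3n$. No two pendant edges meet, so every fork contains an edge of cost 2. Thus $m(K)\ge|K|$ for every fork or single edge $K$. By (1), every 3-restricted decomposition $Q$ satisfies

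$$p(Q)\ge c(T)+(2n-1)=5n-3. \qquad ■$$
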